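\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1.04in,includefoot]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\Pcode}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\Adual}{A^\bot}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\sopt}{\sigma^{*}}
\newcommand{\sadd}{\sigma^{\mathrm{add}}}
\newcommand{\szero}{\sigma^{0}}

\title{Extremal Codes For Tiling Stability\\ At Hamming Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
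For codes with the length and cardinality of a $q$-ary Hamming code, the
excess of quadratic ball discrepancy over its minimum is at least an explicit
multiple of the radius-one tiling defect.  Grishin and Zabokritskiy proved this
inequality and asked for its best coefficient.  We show that their coefficient
cannot be improved at any Hamming length when $q=2$ or $q=3$.  For fixed
$q=2^s\geq4$ and growing length, it can be improved by a factor of at most
$q/(q-1)+o(1)$, and this factor is asymptotically exact among additive codes.
The examples are additive codes with three nonzero dual weights.  Odd alphabets
behave differently.  For a fixed odd prime power $q\geq5$, restricting the
competitors to additive codes improves the coefficient by a factor of exact
order $n$, the length.  For these odd alphabets, the best coefficient over all
codes remains undetermined.
\end{abstract}

\section{Introduction}

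A perfect code has the least total quadratic ball discrepancy among all codes
of its length and size.  This is a theorem of Barg in the binary case
\cite{Barg} and of Zabokritskiy in general \cite{Zab}.  Grishin and
Zabokritskiy \cite{GZ} showed that the minimum is stable: a code pays in
discrepancy for its holes and overlaps, at an explicit rate.  They left open
the optimal rate along the Hamming codes of growing length
\cite[Section~8, ``Optimal constants'']{GZ}.  That rate is the subject of this
paper.

Let $q$ be a prime power and $m\geq2$, and put
\[
 n\triangleq\frac{q^m-1}{q-1},\qquad V\triangleq q^m,\qquad N\triangleq q^{n-m}.
\]
Write $B(x,j)$ for the Hamming ball of radius $j$ about $x$.  The discrepancy
and the tiling defect of an $N$-word code $\C\subseteq\F_q^n$ are
\[
 \Dtwo(\C)\triangleq\sum_{j=0}^n\sum_{x}
 \left(\frac{|\C\cap B(x,j)|}{N}-\frac{|B(x,j)|}{q^n}\right)^2,
 \qquad
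 \Phi(\C)\triangleq\sum_x\bigl(|\C\cap B(x,1)|-1\bigr)^2 .
\]
With $\Pcode$ the Hamming code, \cite[Theorem~4.2]{GZ} states that
\begin{equation}
\label{eq:GZ}
 \Dtwo(\C)-\Dtwo(\Pcode)\geq\szero\,\frac{\Phi(\C)}{N^2},
\end{equation}
where $\szero=\szero_{n,q}$ is an explicit number recalled in
Section~\ref{sec:main}.  Nonperfect codes attaining equality are given there
for $(q,n)=(2,3)$ and $(3,4)$.

The proof of \eqref{eq:GZ} uses only the mass and two moments of the dual
distribution.  For $q\geq4$, equality would force all nonconstant dual mass
onto the weights $q^{m-1}-1$, $q^{m-1}$, and $n$.  The last of these is far
from the other two, and it is not clear that any code behaves in this way even
approximately.  The simplest competitor, obtained by replacing one column of
the Hamming parity-check matrix by zero, misses the bound by a factor of order
$n$ when $q\geq5$.  We find that, for additive codes, the parity of $q$ decides
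whether this factor is real.

\paragraph{Results and their scope}
A code is \emph{additive} if it is a subgroup of $\F_q^n$; in particular,
linear codes are additive.  Asymptotic statements refer to fixed $q$ and
$m\to\infty$.
\begin{enumerate}
\item For $q=2,3$, the coefficient $\szero$ is optimal for every $m\geq2$.
\item For even $q\geq4$, the optimal coefficient over all codes lies between
$\szero$ and $(q/(q-1)+o(1))\szero$.  The upper value is the asymptotic optimum
over additive codes.
\item For odd $q\geq5$, the optimal coefficient over additive codes has order
$n\szero$.
\end{enumerate}
The first item follows from a pointwise comparison, and most of the work goes
into the other two.  We do not determine the order of the unrestricted optimum
for odd $q\geq5$.

The spectral formulas that we use come from \cite{Zab,GZ}; a quantum
counterpart, with a sharp constant for five qubits, is in \cite{ZabQ}.  Our
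examples for even $q$ are described by multisets of subspaces, as is standard
for additive codes; see \cite{KK} for the multispreads that describe one-weight
codes.  The construction adapts the splitting and elimination steps of
Keevash's clique exchange \cite{Keevash}, an embedding by switching in the
spirit of \cite{AK}, and the scattered subspace $\{(x,x^2)\}$ of \cite{BL}.
The odd case is related to Chowla's cosine problem, for which polynomial bounds
were proved in \cite{JMTZ,Bedert}.  From \cite{JMTZ} we take the idea that
large Fourier coefficients reinforce one another under pointwise
multiplication.  We also use the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

\paragraph{Organization}
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:spectral}
translates it into spectral terms.  Sections~\ref{sec:small},
\ref{sec:even}, and~\ref{sec:odd} treat $q\leq3$, even $q\geq4$, and odd
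$q\geq5$.  The appendices contain a ternary inequality and a completion lemma.

\section{The stability ratio and the main results}
\label{sec:main}

The \emph{stability ratio} of a nonperfect $N$-word code is
\[
 \sigma(\C)\triangleq
 \frac{N^2\bigl(\Dtwo(\C)-\Dtwo(\Pcode)\bigr)}{\Phi(\C)} .
\]
Let $\sopt$ be its minimum over all such codes, and let $\sadd$ be its minimum
over the additive ones.  Thus $\sopt$ is the best coefficient in
\eqref{eq:GZ}, and $\szero\leq\sopt\leq\sadd$.

To define $\szero$, put $k\triangleq q^{m-1}$ and $r\triangleq n-k$, so that
$n=qr+1$ and $k=(q-1)r+1$.  For $1\leq w\leq n$, let $W(w)$ be the sum of the
squared coefficients of $(1+(q-1)z)^{n-w}(1-z)^{w-1}$.  For integers
$1-k\leq t\leq r$, set
\[
 X_t\triangleq W(k+t),\qquad a\triangleq X_{-1}-X_0,\qquad
 \Psi(t)\triangleq X_t-X_0+at .
\]
The sequence $X_t$ is convex and $a>0$
\cite[Propositions~3.3 and~4.3]{GZ}, so $\Psi\geq0$.  The coefficient in
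\eqref{eq:GZ} is
\begin{equation}
\label{eq:kappa}
 \szero\triangleq\frac{\kappa}{q^2},\qquad
 \kappa\triangleq\min\Bigl\{a,\ \min_{t\neq-1,0}\frac{\Psi(t)}{t(t+1)}\Bigr\}.
\end{equation}

\begin{theorem}[Sharpness at Hamming parameters]
\label{thm:main}
Let $q$ be a fixed prime power and $n=(q^m-1)/(q-1)$.
\begin{enumerate}
\item If $q\in\{2,3\}$, then $\sopt=\sadd=\szero$ for every $m\geq2$.
\item If $q\geq4$ is even, then, as $m\to\infty$,
\[
 \szero\leq\sopt\leq\sadd=\Bigl(\frac q{q-1}+o(1)\Bigr)\szero .
\]
\item If $q\geq5$ is odd, there is $c_q>0$ such that, for every $m\geq2$,
\[
 c_q\,n\,\szero\leq\sadd\leq2n\,\szero .
\]
\end{enumerate}
\end{theorem}

Write $x\asymp y$ if $x/y$ lies between two positive constants depending only
on $q$, and put $\Theta_q\triangleq4^{q-1}(q-2)^2$.

\begin{corollary}[Size of the optimal constants]
\label{cor:orders}
For $q=2$, the optimum is the Catalan number
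$\sopt=\frac1{k-1}\binom{2k-4}{k-2}$.  For prime powers $q\geq4$,
\[
 \sopt\asymp4^nn^{-7/4}\quad(q=4),\qquad
 \sopt\asymp\Theta_q^{\,r}n^{-3/2}\quad(q\geq8\text{ even}),\qquad
 \sadd\asymp\Theta_q^{\,r}n^{-1/2}\quad(q\text{ odd}).
\]
\end{corollary}

\section{Spectral inputs}
\label{sec:spectral}

Let $\Adual_w$ be the MacWilliams--Delsarte transform of the distance
distribution of an $N$-word code.  By
\cite[Proposition~3.2 and Lemma~3.6]{GZ}, with all sums over $1\leq w\leq n$,
\[
 \Dtwo(\C)=\frac1{q^n}\sum_w\Adual_wW(w),\qquad
 \frac{\Phi(\C)}{N^2}=\frac{q^2}{q^n}\sum_w\Adual_w(w-k)^2,\qquad
 \sum_w\Adual_w=V-1 .
\]
A perfect code has all of this mass at $w=k$.  Hence
\begin{equation}
\label{eq:ratio}
 q^2\sigma(\C)=\frac{\sum_w\Adual_w\bigl(W(w)-W(k)\bigr)}{\sum_w\Adual_w(w-k)^2}.
\end{equation}

Suppose now that $\C$ is additive.  It is the kernel of a surjective map
$x\mapsto\sum_ih_i(x_i)$, where the $h_i:\F_q\to\Gamma$ are homomorphisms to a
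group $\Gamma$ of order $V$.  Define
\[
 b(v)\triangleq\one_{\{v=0\}}+\bigl|\{(i,x):x\neq0,\ h_i(x)=v\}\bigr|,
 \qquad g\triangleq1-b .
\]
A word with syndrome $v$ is covered exactly $b(v)$ times.  We call $g$ the
\emph{defect function} of $\C$.  It satisfies
\begin{equation}
\label{eq:g}
 g:\Gamma\to\mathbb Z,\qquad g(-v)=g(v),\qquad g\leq1,\qquad g(0)\leq0,
 \qquad\sum_vg(v)=0 .
\end{equation}
For a character $\xi$ of $\Gamma$, put
$\wh g(\xi)\triangleq\sum_vg(v)\overline{\xi(v)}$.  The symbol $\E$ denotes the
average over all characters, and $x_\pm\triangleq\max\{\pm x,0\}$.

\begin{lemma}[Additive form of the ratio]
\label{lem:additive}
Let $\C$ be additive and nonperfect, and put $t(\xi)\triangleq\wh g(\xi)/q$.
Then $t$ takes integer values in $[1-k,r]$, $\E t\leq0$, and
\begin{equation}
\label{eq:additive}
 q^2\sigma(\C)\,\E t^2=\E(X_t-X_0)=\E\Psi(t)+a|\E t| .
\end{equation}
Moreover, $\sadd\leq a/q^2$.
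\end{lemma}

\begin{proof}
Let $w(\xi)$ be the number of $i$ for which $\xi\circ h_i$ is nontrivial.  Then
$\Adual_w$ counts the characters with $w(\xi)=w$, and
$\wh b(\xi)=1+(q-1)(n-w(\xi))-w(\xi)=q(k-w(\xi))$.  So $t(\xi)=w(\xi)-k$ for
nontrivial $\xi$, while $t=0$ at the trivial character.  Since
$\E t=g(0)/q\leq0$, equation \eqref{eq:ratio} gives \eqref{eq:additive}.

For the last claim, replace one column of the Hamming parity-check matrix by
zero.  The rank is unchanged, and the nonzero dual weights become $k-1$ and
$k$.  The right side of \eqref{eq:ratio} is then $a$.
\end{proof}

Put $\alpha\triangleq q^2-4(q-1)y$ and $\beta\triangleq4y$.  Parseval's identity
on the unit circle, with $y=\sin^2(\theta/2)$, gives
\begin{equation}
\label{eq:integral}
 W(w)=\frac1\pi\int_0^1\frac{\alpha^{n-w}\beta^{w-1}}{\sqrt{y(1-y)}}\,dy .
\end{equation}
Thus $X_t=\int x^t\,d\mu$, where $x\triangleq\beta/\alpha$ and $\mu$ is a
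positive measure.  If $q\geq4$, then $0\leq x\leq4/(q-2)^2\leq1$.

\begin{lemma}[Shape and size of the weights]
\label{lem:weights}
Let $q\geq4$.  The ratio $\Psi(t)/(t(t+1))$ is nonincreasing on $t\neq-1,0$,
and
\begin{equation}
\label{eq:kappa-closed}
 \kappa=\frac{\Psi(r)}{r(r+1)}\leq\frac a{r+1}.
\end{equation}
If $q\geq5$, then $X_0\asymp a\asymp\Theta_q^{\,r}r^{-1/2}$.  If $q=4$, then
$X_0\asymp\Theta_q^{\,r}r^{-1/4}$ and $a\asymp\Theta_q^{\,r}r^{-3/4}$.  In both
cases $\kappa\sim a/r$, and for each fixed $0<\varepsilon<1/q$,
\begin{equation}
\label{eq:minorant}
 \Psi(t)\geq(1-o(1))\frac a{\varepsilon n}\,t(t+1)
 \qquad\text{uniformly for }t\leq\varepsilon n .
\end{equation}
\end{lemma}

\begin{proof}
The ratio is the divided difference at $-1,0,t$ of the function
$t\mapsto\int x^t\,d\mu$, whose third derivative is nonpositive.  This gives
the monotonicity.  With $X_r\leq X_0$, it also gives \eqref{eq:kappa-closed},
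as in \cite[Proposition~4.3]{GZ}.

The numerator in \eqref{eq:integral} is $(\alpha\beta^{q-1})^r$ for $X_0$, and
it has the additional factor $(\alpha-\beta)/\beta$ for $a$.  Put $v=1-y$, so
that $\alpha-\beta=q(q-4+4v)$.  The logarithmic derivative of
$\alpha\beta^{q-1}$ in $y$ is $(q-1)(\alpha-\beta)/(y\alpha)$.  Hence this
function increases to its maximum $\Theta_q$ at $v=0$.  Near that point,
$\log(\Theta_q/(\alpha\beta^{q-1}))$ has order $v$ if $q\geq5$ and order $v^2$
if $q=4$.  Laplace's method with the weight $v^{-1/2}$ gives the stated orders.

In particular, $X_0=O(a\sqrt n)$.  Since $at-X_0\leq\Psi(t)\leq at$ for
$t\geq0$, we have $\Psi(t)\sim at$ at $t=r$ and at
$t=\lfloor\varepsilon n\rfloor$.  Monotonicity now gives \eqref{eq:minorant}.
\end{proof}

\section{Binary and ternary constants}
\label{sec:small}

For these alphabets, the code with a zero column is already extremal, apart
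from one short length.

\begin{proposition}[Quadratic growth of the weights]
\label{prop:small}
Let $q=2$ and $m\geq2$, or $q=3$ and $m\geq3$.  Then
\begin{equation}
\label{eq:quadratic}
 X_t-X_0\geq at^2\qquad(1-k\leq t\leq r).
\end{equation}
Consequently, $\szero=\sopt=\sadd=a/q^2$.
\end{proposition}

\begin{proof}
For $q=2$, the substitution $y\mapsto1-y$ preserves $\mu$ and inverts $x$.
Comparing power series therefore gives, for every integer $t$ in the range,
\[
 X_t-X_0=\int\bigl(\cosh(t\log x)-1\bigr)d\mu
 \geq t^2\int\bigl(\cosh(\log x)-1\bigr)d\mu=at^2 .
\]
The ternary case of \eqref{eq:quadratic} is proved in
Appendix~\ref{app:ternary}.  Inequality \eqref{eq:quadratic} says that
$\Psi(t)\geq at(t+1)$, so $\kappa=a$ by \eqref{eq:kappa}.
Lemma~\ref{lem:additive} supplies the matching code.
\end{proof}

\section{Even alphabets}
\label{sec:even}

Throughout this section, $q=2^s\geq4$ and $F\triangleq\F_q$.  Spaces, subspaces,
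and linear maps are over $\F_2$ unless stated otherwise.

\subsection{Codes with three dual weights}

We look for a defect function that agrees with a real character on almost all
of a large subspace.  Its Fourier transform then has a few very large positive
values, and its negative values are as small as possible.

\begin{theorem}[Three-weight construction]
\label{thm:construction}
For all $m\geq m_0(q)$, there is an additive $N$-word code $\C\subseteq F^n$
with defect function
\begin{equation}
\label{eq:target}
 g=\chi\one_{U\setminus Y},
\end{equation}
where $Y\subset U\subset\Gamma$ are subspaces of sizes $q$ and $q^{m-1}$, and
$\chi$ is a character of $U$ that is nontrivial on $Y$.  Its nonzero dual
weights are $k-1$, $k$, and $k+q^{m-2}-1$, and
\begin{equation}
\label{eq:upper}
 \sigma(\C)\leq\frac{r+1}{q^{m-2}}\,\szero
 =\Bigl(\frac q{q-1}+O(1/n)\Bigr)\szero .
\end{equation}
\end{theorem}

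A \emph{block} is the set of nonzero vectors of an $s$-dimensional subspace.  We
identify sets with their indicator functions.  To realize \eqref{eq:target}, we
must write $1-g$ on $\Gamma\setminus\{0\}$ as a sum of blocks.  In a space
$F\oplus Z$, a linear map $\lambda:F\to Z$ defines the \emph{graph block}
\[
 [\lambda]\triangleq\{(y,\lambda(y)):y\in F^*\}.
\]
If $|Z|$ is a power of $q$, then $F^*\times Z$ has a partition into graph
blocks: make $Z$ an $F$-space and use the maps $y\mapsto yz$.  We need two
modifications of this partition.  The first changes the multiplicities on a
whole fiber.

\begin{lemma}[Defect on one fiber]
\label{lem:fiber}
Let $|Z|=q^c$ with $c\geq s$, let $\chi$ be a nontrivial character of $Z$, and
let $y^*\in F^*$.  The function on $F^*\times Z$ that equals $1-\chi(z)$ at the
points $(y^*,z)$, and equals $1$ elsewhere, is a sum of graph blocks.
\end{lemma}

\begin{proof}
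After linear changes of variables, $y^*=1$ and $Z=F^c$.  Choose coordinates
$y_1,\ldots,y_s\in\F_2$ on $F$ in which $1=(1,\ldots,1)$.  For $z\in F^c$,
define $\lambda_z:F\to F^c$ by
\[
 \lambda_z(y)_i\triangleq
 \begin{cases}
  yz_i+y_iz_{i+1},&i<s,\\
  yz_s+y_sz_1^2,&i=s,\\
  yz_i,&i>s.
 \end{cases}
\]
This expression is additive in each of $y$ and $z$.  Suppose that
$\lambda_z(y)=0$.  If $y\neq0,1$, then some $y_i$ vanishes.  This forces
$z_i=0$, and going backwards around the cycle of indices $1,\ldots,s$ gives
$z=0$.  If $y=1$, the equations read $z_1=\cdots=z_s=z_1^2$ and $z_i=0$ for
$i>s$, and they have two solutions.

Thus the blocks $[\lambda_z]$ cover every fiber once, except that over $y=1$
they cover a hyperplane twice and miss its complement.  After an automorphism
of $Z$, this hyperplane is $\ker\chi$.  Finally, add the map
$y\mapsto y_1z^*$, where $\chi(z^*)=-1$, to every $\lambda_z$.
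\end{proof}

The second modification also covers a prescribed part of $Z$ itself.  It rests
on the following statement, proved in Appendix~\ref{app:completion}.

\begin{lemma}[Completion]
\label{lem:completion}
Let $Z_0$ be a finite space, and suppose that a set $E\subseteq F^*\times Z_0$
is an integer linear combination of graph blocks.  If $Z\supseteq Z_0$ has size
$q^c$ with $c$ sufficiently large, then $(F^*\times Z)\setminus E$ has a
partition into graph blocks.
\end{lemma}

\begin{lemma}[Defect in the zero fiber]
\label{lem:zero-fiber}
Let $Y\subset Y'\subset Z$ have sizes $q$, $q^2$, and $q^c$, where $c$ is
sufficiently large in terms of $q$.  Let $\chi$ be a character of $Z$ that is
nontrivial on $Y$.  Then
\[
 \one_{F^*\times Z}+(1-\chi)\one_{\{0\}\times(Y'\setminus Y)}
\]
is a sum of blocks of $F\oplus Z$.
\end{lemma}

\begin{proof}
Choose a subspace $Z_0=Y'\oplus F^2$ of $Z$.  To the $q-1$ hyperplanes $H$ of
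$F$, assign distinct elements $c_H\in F$ and distinct nonzero cosets $D_H$ of
$Y$ in $Y'$.  Let $u_H$ be a two-to-one affine map from $F$ onto
$\{u\in D_H:\chi(u)=-1\}$.  For $z\in F$, consider the $s$-dimensional subspace
\[
 S_{H,z}\triangleq
 \{(y,\ \epsilon u_H(z),\ zy,\ c_Hy):y\in H,\ \epsilon\in\F_2\}
 \subset F\oplus Y'\oplus F^2 .
\]
Its only nonzero vector with $y=0$ is $u_H(z)$.  A vector with $y\neq0$
determines $H$ and $z$.  Hence these blocks add up to
$(1-\chi)\one_{\{0\}\times(Y'\setminus Y)}+\one_E$ for a set
$E\subseteq F^*\times Z_0$.  It suffices to check that $E$ satisfies the
hypothesis of Lemma~\ref{lem:completion}.

Regard each fiber as an element of the group ring $\mathbb Z[Z_0]$, with basis
elements $e^z$ and augmentation ideal $I$.  Each $y\neq0$ lies in $q/2-1$
hyperplanes.  So each fiber of $E$ is a sum of $q-2$ affine images of $F$, each
of the form $e^{z_0}\prod_{i=1}^s(1+e^{z_i})$.  The identity
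$(1-e^z)^2=2(1-e^z)$ gives $2I\subseteq I^2$.  Writing
$1+e^{z_i}=2-(1-e^{z_i})$ and expanding, we see that each such image is
congruent to $q$ modulo $I^s$.  Thus, after we subtract $q(q-2)$ copies of the
graph block of the zero map, every fiber lies in $I^s$.

The group $I^s$ is generated by the elements
$e^{z_0}\prod_{i=1}^s(1-e^{z_i})$.  Given $y^*\neq0$, choose coordinates on $F$
in which $y^*=(1,\ldots,1)$.  The combination
\[
 \sum_{\epsilon\in\{0,1\}^s}(-1)^{\epsilon_1+\cdots+\epsilon_s}
 \Bigl[\,y\mapsto y_1z_0+\sum_{i=1}^s\epsilon_iy_iz_i\Bigr]
\]
equals this generator over $y^*$.  It vanishes over every other $y$, because
some $y_i$ is zero there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Fix $c\geq s$ as in Lemma~\ref{lem:zero-fiber}, and let $m\geq2c$.  Put
\[
 \Gamma\triangleq F\oplus M\oplus Z,\qquad M\triangleq F^{m-1-c},\qquad
 |Z|=q^c,\qquad U\triangleq M\oplus Z .
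\]
Choose $Y\subset Z$ of size $q$, and a character $\chi$ of $U$ that is trivial
on $M$ and nontrivial on $Y$.  Pick a generator $e$ of each $F$-line of $M$, and
for $z\in F$ put
\[
 T_{e,z}\triangleq\{(x^2+zx,\ xe):x\in F\}\subset F\oplus M .
\]
Together with $F$, these subspaces partition the nonzero vectors of
$F\oplus M$, and $T_{e,z}\cap M=\{0,ze\}$.  Hence $\Gamma\setminus Z$ is the
disjoint union of the sets $(T\setminus\{0\})\times Z$, where $T$ runs over $F$
and the $T_{e,z}$.  Each of these sets is a copy of $F^*\times Z$, and we treat
them separately.

For $T_{e,z}$ with $z\neq0$, apply Lemma~\ref{lem:fiber} with $y^*=ze$.  This
gives multiplicity $1-\chi$ on all of $U\setminus Z$.  Next, a partition of
$(Z/Y)\setminus\{0\}$ into blocks splits $Z\setminus Y$ into
$(q^{c-1}-1)/(q-1)$ sets of the form $Y'\setminus Y$.  Since $m\geq2c$, each of
them can be assigned its own subspace $T_{e,0}$, and we apply
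Lemma~\ref{lem:zero-fiber} in $T_{e,0}\oplus Z$.  For all remaining $T$, use a
partition into graph blocks.  Finally, add the block $Y\setminus\{0\}$.

The blocks add up to $1-\chi\one_{U\setminus Y}$ on $\Gamma\setminus\{0\}$.
This function has total sum $V-1$, so there are $n$ blocks.  They cover
$\Gamma\setminus U$, so they span $\Gamma$.  Taking the $h_i$ to be
isomorphisms from $F$ onto the corresponding subspaces gives an $N$-word code
that satisfies \eqref{eq:target}.

Put $L\triangleq q^{m-2}-1$.  We have
\[
 \wh g(\xi)=q^{m-1}\one_{\{\xi|_U=\chi\}}-q\one_{\{\xi|_Y=\chi|_Y\}} .
\]
So $t=L$ at $q$ characters, $t=-1$ at $qL$ characters, and $t=0$ at the others.
By \eqref{eq:additive}, $q^2\sigma(\C)=\Psi(L)/(L(L+1))$.  Since $\Psi$ is
convex with $\Psi(0)=0$, equation \eqref{eq:kappa-closed} gives
$\Psi(L)/L\leq\Psi(r)/r=(r+1)\kappa$.  This proves \eqref{eq:upper}.
\end{proof}

\subsection{Optimality among additive codes}

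The largest dual weight above falls short of $n$ because the index of $U$ is
$q$ rather than $q-1$.  We now show that a nearly extremal additive code must
come from a character on a subspace, so that this loss is unavoidable.

\begin{proposition}[Additive lower bound for even $q$]
\label{prop:even-lower}
For fixed even $q\geq4$, we have $\sadd\geq(q/(q-1)-o(1))\szero$.
\end{proposition}

\begin{proof}
Suppose that, for some $\delta>0$ and infinitely many $m$, there are additive
codes with $\sigma(\C)\leq(q/(q-1)-\delta)\szero$.  All limits below are taken
along this sequence, and $C$ denotes constants depending only on $q$.

\emph{Step 1: the defect is carried by large positive coefficients.}
Put $S\triangleq\E t^2$.  By \eqref{eq:additive} and \eqref{eq:kappa-closed},
$\E\Psi(t)+a|\E t|\leq CaS/n$.  Hence $|\E t|\leq CS/n$, and for fixed
$0<\varepsilon<1/q$ inequality \eqref{eq:minorant} gives
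\[
 \E\bigl[t(t+1)\one_{\{t\leq\varepsilon n\}}\bigr]\leq(C\varepsilon+o(1))S .
\]
We have $t^2\leq2t(t+1)$ unless $t=-1$, and
\[
 \E\one_{\{t=-1\}}\leq\E t_-=\E t_++|\E t|
 \leq\E\bigl[t(t+1)\one_{\{t\leq\varepsilon n\}}\bigr]
 +\frac S{\varepsilon n}+\frac{CS}n .
\]
Write $\nu\triangleq\wh g/V=qt/V$, so that $g=\sum_\xi\nu(\xi)\xi$, and put
$Q\triangleq\sum_\xi\nu(\xi)^2$.  Since $V/q\leq n$, the last two displays imply
\begin{equation}
\label{eq:tight}
 \sum_{\nu(\xi)\leq\varepsilon}\nu(\xi)^2\leq(C\varepsilon+o(1))Q,
 \qquad\text{and hence}\qquad
 \sum_\xi\nu_-(\xi)^2=o(Q).
\end{equation}
Also $\nu\leq qr/V<1/(q-1)$.

\emph{Step 2: $Q\asymp1$.}
Fix a small $\varepsilon$ and let $\Lambda\triangleq\{\xi:\nu(\xi)>\varepsilon\}$.
By \eqref{eq:tight}, $\Lambda$ is nonempty and
$\varepsilon^2|\Lambda|\leq Q\leq2|\Lambda|$ for large $m$.  The function $b/V$
is a probability measure, and its Fourier transform is $-\nu$ at nontrivial
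characters.  Two applications of the Cauchy--Schwarz inequality give
\[
 \varepsilon^2|\Lambda|^2
 \leq\sum_v\frac{b(v)}V\Bigl(\sum_{\xi\in\Lambda}\xi(v)\Bigr)^2
 \leq|\Lambda|+\sum_{\xi,\xi'\in\Lambda}\nu_-(\xi\xi')
 \leq|\Lambda|+|\Lambda|^{3/2}\Bigl(\sum_\xi\nu_-(\xi)^2\Bigr)^{1/2}.
\]
The last term is $o(|\Lambda|^2)$.  So $|\Lambda|$ is bounded, and $Q\asymp1$.

\emph{Step 3: the limit is a character on a subgroup.}
List the characters in order of decreasing $\nu$, and select a basis greedily
from the list.  In the resulting coordinates on $\Gamma$, the first $j$
characters of the list depend only on the first $j$ coordinates.  View $g$ as a
function on the compact group $\Omega\triangleq\F_2^{\mathbb N}$.  At most
$O(\varepsilon^{-2})$ coefficients exceed $\varepsilon$, so \eqref{eq:tight}
shows that a subsequence converges in $L^2(\Omega)$.  The limit $g_\infty$ is
nonzero, integer-valued, and at most one, and its Fourier coefficients lie in
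$[0,1/(q-1)]$.

The average of $g_\infty$ over $\{v_1=\cdots=v_j=0\}$ is the sum of the
coefficients of the characters depending only on the first $j$ coordinates.
Hence all the coefficients together sum to at most one.  It follows that
$g_\infty$ is continuous and $|g_\infty|\leq g_\infty(0)=1$.  Therefore
$g_\infty(v)\neq0$ exactly when all characters in its spectrum agree at $v$.
These $v$ form an open subgroup, on which $g_\infty$ is a character.  Every
nonzero coefficient of $g_\infty$ thus equals the reciprocal of the index of
this subgroup.  The index is a power of two and is at least $q-1$, so it is at
least $q$.

Along the subsequence we obtain $\max\nu\leq1/q+o(1)$, that is,
$\max t\leq((q-1)/q^2+o(1))n$.  Fix $\varepsilon$ with
$(q-1)/q^2<\varepsilon<1/q$.  For large $m$, inequality \eqref{eq:minorant} now
applies to every value of $t$.  Since $\E t(t+1)+|\E t|=\E t^2$, equation
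\eqref{eq:additive} gives
\[
 q^2\sigma(\C)\geq(1-o(1))\frac a{\varepsilon n}
 =\frac{1-o(1)}{q\varepsilon}\,\kappa .
\]
For $\varepsilon$ close to $(q-1)/q^2$, this contradicts our assumption.
\end{proof}

\section{Odd alphabets}
\label{sec:odd}

A group of odd order has no nontrivial real character, so \eqref{eq:target} has
no direct analogue.  The next theorem shows that no additive substitute exists:
the code with a zero column is optimal up to a constant factor.

\begin{theorem}[Additive stability for odd $q$]
\label{thm:odd}
For every odd prime power $q\geq5$, there is $c>0$, depending only on $q$, such
that $ca\leq q^2\sadd\leq a$ for all $m\geq2$.
\end{theorem}

The weights $X_t$ grow exponentially for negative $t$.  It is therefore enough
to bound the whole defect by a subexponential function of its negative Fourier
part.

\begin{proposition}[A one-sided Fourier inequality]
\label{prop:one-sided}
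Let $p$ be an odd prime, let $\Gamma$ be a finite abelian group with
$p\Gamma=0$, and let $g$ satisfy \eqref{eq:g}.  Put
$K\triangleq2+\bigl(\E(\wh g_-)^2\bigr)^{1/2}$.  Then
\[
 \sum_vg(v)^2\leq\exp\bigl(C_p\log^3K\bigr).
\]
\end{proposition}

We use two known results, both for $K\geq2$.  The Balog--Szemer\'edi--Gowers
theorem \cite[Section~2.5]{TV} says that if $x_1+x_2=x_3+x_4$ has at least
$|S|^3/K$ solutions in a finite set $S$, then some $S'\subseteq S$ satisfies
$|S'|\geq K^{-O(1)}|S|$ and $|S'+S'|\leq K^{O(1)}|S'|$.  The theorem of Gowers,
Green, Manners, and Tao \cite[Theorem~1.1]{GGMT} says that if $p\Gamma=0$ and a
nonempty $S'\subseteq\Gamma$ satisfies $|S'+S'|\leq K|S'|$, then $S'$ is covered
by $(2K)^{O(p^3)}$ cosets of a subgroup of size at most $|S'|$.

\begin{proof}[Proof of Proposition~\ref{prop:one-sided}]
Implied constants depend only on $p$.  Norms of functions on $\Gamma$ use
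counting measure, and norms of Fourier transforms use $\E$.  Define the real
positive definite function $f(v)\triangleq\E\,\wh g_+(\xi)\xi(v)$.  Since
$\E\wh g=g(0)\leq0$, we have $\E\wh g_+\leq\E\wh g_-\leq K$.  Hence
\begin{equation}
\label{eq:basic}
 |f|\leq f(0)\leq K,\qquad |g|\leq\|\wh g\|_1\leq2K,\qquad
 \|f-g\|_2\leq K,\qquad\|f\|_2\leq\|g\|_2 .
\end{equation}
Put $d\triangleq|\{g=1\}|=\sum_vg_-(v)$, $S_1\triangleq\{g\leq-1\}$, and
$S_2\triangleq\{g\leq-2\}$.  Then $d/(2K)\leq|S_1|\leq d$ and
$\|g\|_2^2\leq3Kd$.  Assume that $d>\exp(C\log^3K)$, where $C$ is sufficiently
large in terms of $p$.  We derive a contradiction.

\emph{Step 1: values below $-1$ are rare.}
Let $j\geq3$ be odd.  The function $f^j$ is positive definite, so
$\sum_vf^j\geq0$, whereas $\sum_vg^j\leq d-2^j|S_2|$.  By \eqref{eq:basic},
\[
 \sum_v|f^j-g^j|\leq j(2K)^{j-2}\sum_v|f-g|\,(|f|+|g|)\leq K^{O(j)}\sqrt d .
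\]
Therefore
\begin{equation}
\label{eq:rare}
 |S_2|\leq2^{-j}\bigl(d+K^{O(j)}\sqrt d\bigr).
\end{equation}

\emph{Step 2: passing to a subgroup.}
H\"older's inequality gives
\[
 d=-\sum_{v\in S_1}g(v)\leq\|\wh g\|_{4/3}\|\wh{\one_{S_1}}\|_4
 \leq\|\wh g\|_1^{1/2}\|g\|_2^{1/2}\|\wh{\one_{S_1}}\|_4 .
\]
So $S_1$ contains $\|\wh{\one_{S_1}}\|_4^4\geq d^3/(12K^3)$ solutions of
$x_1+x_2=x_3+x_4$.  By the two quoted theorems, some coset of size at most $d$
contains $K^{-O(1)}d$ points of $S_1$.  The subgroup $H$ generated by this coset
satisfies
\[
 K^{-O(1)}d\leq|S_1\cap H|\leq|H|\leq pd .
\]
In particular, $\omega\triangleq|S_1\cap H|/|H|\geq K^{-O(1)}$.  Write
$\|\cdot\|_H$ for the $L^2$ norm with respect to the uniform probability measure
on $H$.

\emph{Step 3: the large coefficients on $H$ have mass greater than one.}
On $H$ we have $f=\sum_{\xi\in\wh H}\nu(\xi)\xi$, with $\nu\geq0$ and
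$\sum\nu\leq K$.  Put
\[
 \gamma\triangleq\cos\frac\pi p,\qquad \delta\triangleq\frac{1-\gamma}2,\qquad
 \tau\triangleq\frac{\delta^2\omega}{4K},\qquad
 \Lambda\triangleq\{\xi:\nu(\xi)\geq\tau\},\qquad
 R\triangleq\sum_{\xi\in\Lambda}\nu(\xi)\xi .
\]
Then $R$ is real, $|\Lambda|\leq K/\tau\leq K^{O(1)}$, and
\[
 \|R-g\|_H\leq\sqrt{\tau K}+K/\sqrt{|H|}\leq\delta\sqrt\omega .
\]
Hence $R(v)\leq-1+\delta$ for some $v\in S_1\cap H$.  Since $p$ is odd, every
$p$th root of unity has real part at least $-\gamma$.  Thus
\[
 \sum_{\xi\in\Lambda}\nu(\xi)\geq\frac{1-\delta}\gamma
 =\frac{1+\gamma}{2\gamma}\eqqcolon\rho>1 .
\]

\emph{Step 4: taking a power.}
Choose an odd $\ell=O(\log K)$ with $\rho^\ell>K+1$.  On the set of products of
$\ell$ members of $\Lambda$, the Fourier coefficients of $f^\ell$ sum to at
least $\rho^\ell$, and those of $f$ sum to at most $K$.  This set has at most
$|\Lambda|^\ell$ elements, so
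\[
 \|f^\ell-f\|_H\geq|\Lambda|^{-\ell/2}\geq\exp\bigl(-O(\log^2K)\bigr).
\]
On the other hand, $g^\ell=g$ outside $S_2$, so \eqref{eq:basic} gives
\[
 \|f^\ell-f\|_H
 \leq\frac{\|f^\ell-g^\ell\|_2+\|g^\ell-g\|_2+\|g-f\|_2}{\sqrt{|H|}}
 \leq K^{O(\ell)}\sqrt{\frac{1+|S_2|}d}.
\]
Thus $(1+|S_2|)/d\geq\exp(-C_1\log^2K)$, where $C_1$ depends only on $p$.
Choose an odd $j\geq3$ with $j=O(\log^2K)$ and
$3\cdot2^{-j}<\exp(-C_1\log^2K)$.  If $C$ is large enough, then \eqref{eq:rare}
gives $(1+|S_2|)/d\leq3\cdot2^{-j}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
The upper bound is part of Lemma~\ref{lem:additive}.  Since $q\geq5$, we have
$x\leq4/9$ in \eqref{eq:integral}.  Therefore
\begin{equation}
\label{eq:geometric}
 a=\int(x^{-1}-1)\,d\mu\geq\tfrac54X_0,\qquad
 X_{-j}-X_{-j+1}=\int x^{1-j}(x^{-1}-1)\,d\mu\geq2^{j-1}a
\end{equation}
for $j\geq1$.  It follows that $X_t-X_0\geq a(2^{t_-}-1)-\frac45at_+$ for every
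$t$.

Let $\C$ be additive and nonperfect, and put $J\triangleq\E(2^{t_-}-1)$.  Since
$\E t_+\leq\E t_-\leq J$,
\[
 \E(X_t-X_0)\geq aJ/5 .
\]
The function $g$ is nonzero and integer-valued, so $\E|\wh g|\geq1$ and
$J\geq1/(2q)$.  Put $z\triangleq(\E t_-^2)^{1/2}$.  The function
$u\mapsto\cosh(\sqrt u\log2)$ is convex, and Jensen's inequality gives
$J+1\geq\cosh(z\log2)\geq2^{z-1}$.  By Parseval's identity and
Proposition~\ref{prop:one-sided}, with $p$ the characteristic of $\F_q$,
\[
 q^2\E t^2=\sum_vg(v)^2\leq\exp\bigl(C_p\log^3(2+qz)\bigr)=O_q(2^z)=O_q(J).
\]
Now apply \eqref{eq:additive}.
\end{proof}

\subsection{Completion of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:orders}]
Proposition~\ref{prop:small} gives the first item except at $(q,n)=(3,4)$.
There $\szero=1$, and the linear code $\{(u,u,v,v):u,v\in\F_3\}$ has ratio one
\cite[Section~4]{GZ}.  The second item combines Theorem~\ref{thm:construction}
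with Proposition~\ref{prop:even-lower}.  For the third,
\eqref{eq:kappa-closed} and \eqref{eq:geometric} give
$(r+1)\kappa\leq a\leq5(r+1)\kappa$.  Since $n/q\leq r+1\leq2n/5$, the claim
follows from Theorem~\ref{thm:odd}.

For $q=2$, the formula $a=\frac2{2k-3}\binom{2k-2}{k-1}$ from the proof of
\cite[Proposition~4.3]{GZ} shows that $a/4$ is the stated Catalan number.  The
other assertions of the corollary follow from Lemma~\ref{lem:weights}.
\end{proof}

\section{Conclusion}

At Hamming parameters, the coefficient of \cite{GZ} is exact for $q=2,3$, and
for every larger power of two it is asymptotically within a factor
$q/(q-1)\leq4/3$ of the optimum.  For odd $q\geq5$, additive codes satisfy an
inequality that is stronger by a factor of order $n$.

\paragraph{Nonadditive codes over odd alphabets}
For odd $q\geq5$, our results give only $\szero\leq\sopt\leq2n\szero$.  Either
Theorem~\ref{thm:odd} extends to all codes, or nonadditive codes beat all
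additive ones by an unbounded factor along some sequence of lengths.  Our proof
needs an integer-valued function on a syndrome group, and it does not decide
between these alternatives.

\paragraph{The remaining factor for even alphabets}
The loss $q/(q-1)$ arises because the index of a binary subspace is a power of
two.  We do not know whether nonadditive codes can avoid it.

\paragraph{Linear codes}
The codes of Theorem~\ref{thm:construction} are not $\F_q$-linear, since their
largest dual weight occurs $q$ times and $q-1$ does not divide $q$.  The optimum
over $\F_q$-linear codes is open for even $q\geq4$.

\appendix

\section{The ternary comparison}
\label{app:ternary}

We prove \eqref{eq:quadratic} for $q=3$ and $r\geq2$.  Here $\alpha=9-8y$, so
$36(1-y)=4\alpha-\beta$ and $36(1-2y)=4\alpha-10\beta$.  For $2\leq w\leq n$,
integrate the derivative of $\alpha^{n-w}\beta^{w-2}\sqrt{y(1-y)}$ over $[0,1]$.
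With these identities and \eqref{eq:integral}, the result is
\[
 (4w-6)W(w-1)-(8n-7w+3)W(w)+2(n-w)W(w+1)=0,
\]
where the last term is absent for $w=n$.  Put $d_t\triangleq X_t-X_{t-1}$, so
that $d_0=-a$.  With $n=3r+1$ and $w=2r+1+t$, the recurrence becomes
\begin{equation}
\label{eq:recurrence}
 (8r-2+4t)d_t=2(r-t)d_{t+1}+(9t-6)X_t\qquad(1-2r\leq t\leq r).
\end{equation}
Convexity gives $d_{t+1}\geq d_t$, and hence
\begin{equation}
\label{eq:slope}
 (6r-2+6t)d_t\geq(9t-6)X_t>0\qquad(1\leq t\leq r).
\end{equation}

\emph{The case $t=1$.}
Since $X_2\geq X_0+d_2$, inequality \eqref{eq:slope} gives
$d_2\geq6X_0/(3r-1)$.  Then \eqref{eq:recurrence} at $t=1$ gives
\[
 d_1=\frac{2(r-1)d_2+3X_0}{8r-1}
 \geq\frac{(21r-15)X_0}{(3r-1)(8r-1)}\geq\frac{3X_0}{5r-1}.
\]
The last inequality is equivalent to $11r^2-21r+4\geq0$, which holds for
$r\geq2$.  At $t=0$, the recurrence reads $(8r-2)a=6X_0-2rd_1$, and so
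$a\leq3X_0/(5r-1)$.  We conclude that
\begin{equation}
\label{eq:start}
 d_1\geq a,\qquad X_0\geq\frac{(3r-1)a}2 .
\end{equation}
The first of these is \eqref{eq:quadratic} for $t=1$.

\emph{The range $2\leq t\leq r$.}
Here $9t-6\geq4(2t-1)$ and $4t^2\geq6t$.  By \eqref{eq:start},
\[
 (9t-6)(X_0+at^2)\geq(2t-1)(6r-2+6t)a .
\]
This rearranges to
\[
 (6r-2+6t)\bigl(X_0+a(t-1)^2\bigr)\geq(6r+4-3t)(X_0+at^2).
\]
Inequality \eqref{eq:slope} says that $(6r+4-3t)X_t\geq(6r-2+6t)X_{t-1}$.  Hence
\eqref{eq:quadratic} follows by induction on $t$.

\emph{Negative $t$.}
Put $e_j\triangleq X_{-j}-X_{-j+1}$.  It suffices to prove $e_j\geq(2j-1)a$ for
$1\leq j\leq2r$, which is an equality for $j=1$.  Suppose that it holds up to
some $j\leq2r-1$.  Then $X_{-j}\geq X_0$, and \eqref{eq:recurrence} at $t=-j$
and \eqref{eq:start} give
\begin{align*}
 (8r-2-4j)e_{j+1}&=2(r+j)e_j+(9j+6)X_{-j}\\
 &\geq\Bigl(r\bigl(\tfrac{35}2j+7\bigr)-\tfrac92j-3\Bigr)a\\
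 &\geq\bigl(r(16j+8)-8j^2-8j-2\bigr)a=(8r-2-4j)(2j+1)a .
\end{align*}
Since $8r-2-4j>0$, this completes the induction.\qed

\section{Proof of the completion lemma}
\label{app:completion}

We first write $E$ as a signed sum of graph blocks whose positive terms are
pairwise disjoint.  We then extend these terms to a partition.

For linear maps $\lambda,\iota:F\to Z$ with $\iota$ injective, consider the
families
\[
 \mathcal A(\lambda,\iota)\triangleq
 \bigl\{[y\mapsto\lambda(y)+\iota(zy)]\bigr\}_{z\in F},\qquad
 \mathcal B(\lambda,\iota)\triangleq
 \bigl\{[y\mapsto\lambda(y)+\iota(y^2+zy)]\bigr\}_{z\in F}.
\]
Each of them is a partition of
$\mathcal R(\lambda,\iota)\triangleq\{(y,\lambda(y)+\iota(x)):y\neq0,\ x\in F\}$.
The first contains $[\lambda]$.  The member of the second with parameter $z$
meets $[\lambda]$ only over $y=z$, and not at all if $z=0$.

\emph{Splitting.}
Write $\one_E=\sum_{i\geq1}\pm[\lambda_i]$, a finite sum with repetitions
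allowed, and call the points of $F^*\times Z_0$ \emph{old}.  For each $i$,
adjoin to $Z_0$ a new direct summand $Z_i$ with an isomorphism
$\iota_i:F\to Z_i$.  Replace $[\lambda_i]$ by the sum of the members of
$\mathcal B(\lambda_i,\iota_i)$ minus the sum of the members of
$\mathcal A(\lambda_i,\iota_i)$ other than $[\lambda_i]$.  Now every block in
the signed sum contains at most one old point.  Every other point that is used
lies in exactly one positive and one negative block, and it has a nonzero
component in exactly one new summand.

\emph{Elimination.}
At an old point, the number of positive blocks exceeds the number of negative
blocks by the value of $\one_E$.  So we can match each negative block through an
old point with its own positive block through that point.  If the point lies
over $y=z$, the matched blocks are the graphs of
\[
 \varphi=\lambda_i+\iota_i\circ\theta\quad\text{(positive)},\qquad
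 \varphi'=\lambda_j+\iota_j\circ\theta\quad\text{(negative)},\qquad
 \theta(y)\triangleq y^2+zy .
\]
Here $i\neq j$, because $[\lambda_i]$ and $[\lambda_j]$ had opposite signs.  The
map $\varphi+\varphi'$ vanishes on $\ker\theta=\{0,z\}$.  Thus
$\varphi+\varphi'=\iota\circ\theta$ for a linear map $\iota$ on the hyperplane
$\theta(F)$, whose components in $Z_i$ and $Z_j$ are $\iota_i$ and $\iota_j$.
Extend $\iota$ injectively to $F$ by adjoining one new basis vector, reserved
for this pair.  Then $[\varphi]\in\mathcal A(\varphi,\iota)$ and
$[\varphi']\in\mathcal B(\varphi,\iota)$.  Replace $[\varphi]-[\varphi']$ by the
sum of the other members of $\mathcal B(\varphi,\iota)$ minus the sum of the
other members of $\mathcal A(\varphi,\iota)$.

The new positive blocks cover $\mathcal R(\varphi,\iota)\setminus[\varphi']$
once.  This set consists of $[\varphi]$ without its old point, together with the
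points
\[
 (y,\varphi(y)+\iota(x)),\qquad y\neq0,\quad x\neq0,\theta(y).
\]
These additional points are used by no other pair and by no block of the
splitting step.  Indeed, if $x\notin\theta(F)$, the point involves the reserved
vector.  Otherwise it involves no reserved vector, and it has the nonzero
components $\iota_i(\theta(y)+x)$ and $\iota_j(x)$ in exactly two new summands.
They determine $i$, $j$, and $\theta(y)$, hence also $z$ and the pair.

After all pairs have been treated, each old point lies in $0$ or $1$ positive
blocks, according to the value of $\one_E$, and every other point lies in at
most one.  So, in some space $T=F\oplus Z'$ with $Z'\supseteq Z_0$,
\begin{equation}
\label{eq:signed}
 \one_E=\sum_{P\in\mathcal F^+}P-\sum_{P\in\mathcal F^-}P,
\end{equation}
where all terms are graph blocks and the members of $\mathcal F^+$ are pairwise
disjoint.

\emph{Embedding.}
Put $\widetilde T\triangleq T\otimes_{\F_2}F$ and identify $T$ with
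$T\otimes1$.  The projection $T\to F$ extends to an $F$-linear map
$\widetilde T\to F$.  Its kernel $Z$ contains $Z'$ and has size $q^c$, where
$c=\dim T-1$.  By enlarging $Z'$, we obtain every sufficiently large $c$.  We
have $\widetilde T=F\oplus Z$ over $\F_2$, and graph blocks correspond to
complements of $Z$.  In particular, the $F$-lines not contained in $Z$ partition
$\widetilde T\setminus Z=F^*\times Z$ into graph blocks.

For $P\in\mathcal F^+$, let
$\widetilde P\triangleq(P\cup\{0\})\otimes F$.  These $F$-subspaces meet pairwise
only in zero, and each set $\widetilde P\setminus Z$ is a union of blocks of our
partition.  Both $P\cup\{0\}$ and any $F$-line of $\widetilde P$ not contained
in $Z$ are complements of $\widetilde P\cap Z$ in $\widetilde P$.  Some
$\F_2$-linear automorphism of $\widetilde P$ fixes $\widetilde P\cap Z$
pointwise and maps that line onto $P\cup\{0\}$.  Applying it to the blocks
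inside $\widetilde P$ gives a partition of $\widetilde P\setminus Z$ into graph
blocks, one of which is $P$.

Doing this for every $P$ yields a partition of $F^*\times Z$ that contains
$\mathcal F^+$.  Remove $\mathcal F^+$ from it and insert $\mathcal F^-$.  By
\eqref{eq:signed}, the result is a partition of $(F^*\times Z)\setminus E$.  Any
two spaces of size $q^c$ containing $Z_0$ are isomorphic by a map fixing $Z_0$,
so Lemma~\ref{lem:completion} follows.\qed

\end{document}
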